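# Constant-Factor Approximation for τ-Ratio Fair Clustering with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is τ-ratio fair if each of its $k$ clusters contains a prescribed fraction of every protected group. Gupta, Ghalme, Krishnan and Jain introduced this notion and sought an approximation guarantee independent of $k$. We obtain one for the $k$-median objective. For $m$ groups, any τ and any metric, our randomized polynomial-time algorithm returns exactly $k$ clusters, meets every quota, and has expected cost $O(m^{2.59})$ times the optimum. For $\tau=1/k$ the ratio is an absolute constant. The algorithm also enforces upper quotas, so it includes a constant-factor approximation for uniform capacitated $k$-median.

## 1 Introduction

Clustering often decides which people share a school, a clinic or a workplace. Consider a district that plans to open $k$ schools. It wants short commutes, and it also wants each school to enrol a stated share of every demographic group. Gupta et al. (2021) formalized such requirements as *τ-ratio fairness*. Their algorithm $\mathrm{FRAC}_{OE}$ computes unconstrained ("vanilla") centers and lets them pick points in round-robin order. They stated a guarantee exponential in $k$ and conjectured a constant one.

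Neither step of that approach has a constant guarantee. The continuous version of round-robin has a ratio exponential in the number of centers (Charikar et al., 2026). Even an optimal fair assignment to vanilla centers can be arbitrarily expensive (Proposition 1). The centers must therefore be chosen with all the quotas in mind.

### 1.1 Our Contribution

**Conceptual contribution.** We treat each quota as a transportation cost and show how to round one fractional vector of centers for several such costs at once. Each cost is summarized by a weighted list of nearby vectors, called *proxies*. The proxies of all the costs are then rounded together.

**Theoretical contributions.** We give an $O(m^{\log_2 6})$-approximation for arbitrary lower and upper quotas (Theorem 14). The ratio does not depend on $k$, τ, the group sizes or the metric, and the running time is polynomial in all parameters. For $\tau=1/k$ the dependence on $m$ also disappears (Corollary 15).

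## 2 Related Work

**Proportions within clusters:** The balance notion of Chierichetti et al. (2017) and its generalization by Bera et al. (2019) survive the merging of clusters and allow centers to go unused. Vanilla centers suffice for this reason. Böhm et al. (2020) obtain a constant ratio for groups of equal size. For more general proportions, Dai, Makarychev and Vakilian (2022) and Vakilian (2026) obtain ratio $O(\log k)$ without violations. Under τ-ratio fairness, every one of the $k$ centers must be supplied.

**Bounds on cluster sizes:** For capacitated $k$-median, the best known ratio without violations is $O(\log k)$; see Dai and Li (2026). Constant ratios are known with a $1+\epsilon$ violation of $k$ or of the capacities (Li, 2015; Demirci and Li, 2016; Dai and Li, 2026). Gupta, Grover and Dabas (2022) handle lower and upper bounds together but violate the upper ones.

**Techniques:** We use the round-or-cut method, as An, Singh and Svensson (2014) and Li (2015) do. Inequality (8) is a form of Li's rectangle inequality, and the grouping in Lemma 10 resembles the spanning-tree components of Demirci and Li. Our anchors are chosen by filtering (Charikar et al., 2002). The contraction of small cuts is in the spirit of Gomory and Hu (1961). Lemma 13 uses the dependent rounding of Gandhi et al. (2006).

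## 3 Preliminaries

Let $(V,d)$ be a finite rational metric space containing the data and the candidate centers. Write $B(v,t)$ for a closed ball and $u(T)=\sum_{v\in T}u_v$. The data consists of disjoint nonempty groups $X_1,\dots,X_m$ of sizes $n_\ell$. We identify $X_\ell$ with its vector of counts on $V$.

Location $v$ may host up to $\nu_v\in\mathbb Z_{\ge0}$ centers. A *center vector* is an integer vector $Y$ with $0\le Y\le\nu$ and $Y(V)=k$. If centers may lie anywhere in $\mathbb R^d$, moving each to its nearest data point loses a factor of two.

**Definition 1 (Fair Clustering Problem).** Given integers $0\le L_\ell\le n_\ell/k\le U_\ell$, choose $k$ centers and assign every point to one, so that each center receives between $L_\ell$ and $U_\ell$ points of $X_\ell$. Minimize the total distance. The optimum is denoted OPT.

The τ-ratio problem is the case $L_\ell=\tau_\ell n_\ell$ (rounded to an integer) and $U_\ell=n_\ell$.

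**Proposition 1.** *The best fair assignment to optimal vanilla centers can cost $\Omega(n)\cdot\mathrm{OPT}$ on $n$ points.*

*Proof.* Take $m=1$, $k=2$, $\tau=1/2$, with $n-1$ points at $0$ and one point at $1$. The vanilla centers are $0$ and $1$, and a fair assignment to them costs $n/2-1$. Two centers at $0$ cost $1$. ∎

Thus Lemma 1 in the arXiv version of Gupta et al. (2021) fails. Its proof overlooks vanilla centers that are nearest to no optimal center.

**Transportation costs.** A flow $f\ge0$ on ordered pairs has cost $\sum f_{uv}d(u,v)$, and $\operatorname{div}f$ is outflow minus inflow. Let $a\ge0$ be 1-Lipschitz. With $\varphi$ ranging over 1-Lipschitz functions, define

$$N(u)=\max_{\varphi\ge0}\langle\varphi,u\rangle,\qquad N_a(u)=\max_{0\le\varphi\le a}\langle\varphi,u\rangle,\qquad W_a(u)=\max_{|\varphi|\le a}\langle\varphi,u\rangle .$$

By duality, $N(u)=\min\{\operatorname{cost}(f):\operatorname{div}f\ge u\}$. This is the cost of matching all of $u^+$ fractionally into $u^-$. In $N_a$, mass of $u^+$ at $v$ may stay unmatched at price $a(v)$. In $W_a$, unmatched mass of both signs pays that price.

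All three are subadditive, and $N(u)=N(-u)$ when $u(V)=0$. Integer vectors have integral optimal matchings. Cancelling along such a matching gives:

$$\text{for every integer }Z\text{ there is an integer }Z'\ge0\text{ with }W_a(Z-Z')\le N_a(-Z).\tag{1}$$

**Lemma 2.** *Let $\Psi(Y)=\sum_\ell\big[L_\ell N(Y-X_\ell/L_\ell)+U_\ell N(X_\ell/U_\ell-Y)\big]$, omitting the first term when $L_\ell=0$. The best fair assignment to $Y$ costs between $\Psi(Y)/2$ and $\Psi(Y)$.*

*Proof.* Give each center $U_\ell$ slots for group $\ell$, of which $L_\ell$ are mandatory. The two terms are the costs of the cheapest matchings covering, respectively, all mandatory slots and all points. A fair assignment does both. By the Mendelsohn–Dulmage theorem, the union of the two matchings contains one that does both. ∎

We use two further results. Here $x$ denotes undirected edge capacities and $\delta T$ the edges leaving $T$.

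* **Gale (1957).** A flow $g$ within the capacities with $\operatorname{div}g\le u$ exists if $u(T)\ge-x(\delta T)$ for all $T$. One with $\operatorname{div}g=u$ away from a root vertex exists if $|u(T)|\le x(\delta T)$ for all $T$ avoiding the root.
* **Steiner forest (Goemans and Williamson, 1995).** Suppose every cut that splits one of some given terminal sets has capacity at least $\lambda$. Then a forest connecting each set, of length at most $(2/\lambda)\sum x_ed_e$, can be found in polynomial time.

## 4 Fair Rounding by Proxies (FRP)

By Lemma 2, it suffices to minimize, over center vectors, a function

$$\Psi(Y)=\sum_{j=1}^b w_jN(\mu_j-\varepsilon_jY),\qquad w_j>0,\quad\varepsilon_j=\pm1,\quad b\le2m.\tag{2}$$

Consider one term $N(\mu-Y)$. For $\varepsilon_j=-1$ we negate all center vectors. A *fractional solution* is a pair $(y,f)$ with $y(V)\in\mathbb Z$ and

$$\operatorname{div}f=\mu-y+s,\qquad s\ge0 .$$

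We call $s$ the *slack* and write $F=\operatorname{cost}(f)$. A linear inequality is *valid* if every solution with integer $y$ satisfies it. A *rounding* of $y$ is a random integer vector $Y$ with $Y_v\in\{\lfloor y_v\rfloor,\lceil y_v\rceil\}$, $\mathbb EY=y$ and $Y(V)=y(V)$.

**Definition 2 (Proxies).** Vectors $y^i$ with $y^i(V)=y(V)$ and weights $\alpha_i\in(0,1]$ are *proxies* for $(y,f)$ if:

1. each interval $(t,2t]$ contains $O(1)$ of the weights;
2. $\sum_i\alpha_iN(y-y^i)=O(F)$;
3. for all jointly distributed roundings $Y$ of $y$ and $Y^i$ of $y^i$,
$$\mathbb E\,N(\mu-Y)=O\Big(F+\sum_i\alpha_i\,\mathbb E\,N(Y-Y^i)\Big).$$

**Algorithm 1: FRP**

1. Run the ellipsoid method on $y$ and one flow for each term of (2).
2. At each query point, find for every term either proxies or a violated valid inequality. In the latter case, cut and continue.
3. Once every term has proxies, round $y$ jointly with all of them.
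4. Return the best fair assignment to the resulting centers, computed by minimum-cost flow.

## 5 Theoretical Results

Sections 5.1–5.3 construct proxies for a fixed $(y,f)$. We first move $y$, at cost $O(F)$, until fractional centers are needed only at points with a constant amount of slack nearby. Only constantly many such points can then be jointly short of capacity, so the remaining rounding is local.

The construction checks polynomially many explicit valid inequalities and stops if one is violated. All statements assume that none is. We fix

$$K=2000,\qquad c=10^{-5},\qquad\kappa=10^{-7},\qquad\gamma=10^{-8}.$$

### 5.1 Hubs and small cuts

Give each pair $uv$ capacity $x_{uv}=f_{uv}+f_{vu}$. Add a *root*, joined to each $v$ by an edge of capacity $s_v$. Vertex sets never contain the root, and cuts include root edges unless stated otherwise. With $\|\cdot\|$ denoting distance to the nearest integer, the following is valid:

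$$x(\delta T)\ge\|\mu(T)\|.\tag{3}$$

We maintain a partition of $V$ into *nodes*, initially singletons. Each node has a representative point, and distances and edge lengths $d_e$ are measured between representatives. Edges inside a node are ignored. Node $v$ has *charge* $q_v\in(-\frac12,\frac12]$, congruent to $\mu(v)$ modulo 1.

A *half-edge* $(u,e)$ is a node with an incident non-root edge. Its *weight at scale $t$* is $x_e\min(1,d_e/t)$.

**Algorithm 2: Contraction.** Repeat the following round, starting each time with no hubs and all half-edges unattached.

1. Make every node $v$ with $x(\delta v)\ge c$ a *hub* of radius $0$.
2. Let $t$ increase through the powers of 4 between the smallest distance and $16\operatorname{diam}(V)$. While the unattached half-edges in some ball $B(h,t)$ have total weight at least $c$:
   * make the node $h$ a hub of radius $t$ and attach these half-edges to it;
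   * for each such $(u,e)$, add a *star edge* $uh$ with capacity $K$ times its weight.

   A node may become a hub several times. Let $\tilde x$ be $x$ together with the star edges.
3. If no set $S$ of nodes containing a hub has $\tilde x(\delta S)<\kappa$, keep all star edges and stop. The current hubs are *final*.
4. Otherwise choose an inclusion-minimal such $S$. Keep the star edges inside $S$ and discard the others. Merge $S$ into one node, represented by one of its hubs. The representatives of the hubs in $S$ form a *class*.

Minimum-cut computations find $S$. Every hub has $\tilde x$-degree at least $c$, so $|S|\ge2$ and there are at most $|V|$ rounds. For $P\subset S$, minimality gives

$$\begin{aligned}\tilde x(P,S\setminus P)&\ge\tilde x(P,\text{outside }S)&&\text{if }S\setminus P\text{ contains a hub},\\ \tilde x(P,S\setminus P)&\ge\kappa/2&&\text{if }P\text{ and }S\setminus P\text{ both contain hubs}.\end{aligned}\tag{4}$$

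**Lemma 3.** *Let $p\ge0$, and let $a\ge0$ be 1-Lipschitz with $p(\{u:d(u,v)<a(v)\})\le\frac12$ for all $v$. Then $W_a(p-Z)\ge\langle a,p\rangle/6$ for every integer $Z$.*

*Proof.* Put $w=W_a(p-Z)$. Since $N_a(-Z)\le w$, (1) gives an integer $Z'\ge0$ with $W_a(p-Z')\le2w$. At most half of a unit of $Z'$ at $v$ is matched at distance below $a(v)$, so the unit pays at least $a(v)/2$. Hence $\langle a,Z'\rangle\le4w$ and $\langle a,p\rangle\le6w$. ∎

**Lemma 4.** *In every round, each set $T$ of non-hub nodes satisfies $|q(T)|\le12\,\tilde x(\delta T)$.*

*Proof.* The two signs are symmetric. Use a minimum cut to find $T$ maximizing $q(T)-12\tilde x(\delta T)$. If the maximum is positive, we exhibit a violated valid inequality.

Let $o_v$ be the $\tilde x$-capacity from $v\in T$ to outside $T$. This includes all star edges at $v$. Removing $P\subseteq T$ does not improve $T$, so $(q-12o)(P)\ge-12x(P,T\setminus P)$. By Gale's theorem, some flow $g$ inside $T$, within capacities $12x$, satisfies

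$$p:=q-\operatorname{div}g\ge12o\quad\text{on }T.$$

Inequality (3) for $T$ forces $p(T)=q(T)>\frac12$. For single nodes it gives $p_v\le13x(\delta v)<\frac12$. Let $r(v)>0$ be the least radius with $p(B(v,r(v)))\ge\frac12$. This function is 1-Lipschitz.

Put $Q_t=\{v\in T:r(v)\le t\}$. Let $t$ be the least power of 4 with $M:=p(Q_t)>0$ and $p(Q_{4t})\le2M$. By minimality, $p(Q_{t/4})\le M/2$. The function $a=\min(r,(2t-r)^+)$ is at most $t$, vanishes outside $Q_{2t}$, and satisfies

$$\langle a,p\rangle\ge tM/8.$$

Take a maximal subset of $Q_{2t}$ with pairwise distances above $4t$. Its balls of radius $2t$ in $T$ are disjoint, lie in $Q_{4t}$, and have mass at least $\frac12$. Hence at most $4M$ balls of radius $4t$ cover $Q_{2t}$.

Consider the half-edges at $Q_{2t}$ when scale $4t$ ends. The unattached ones weigh at most $4Mc$. Weights decrease with the scale, so the attached ones weigh at most $o(Q_{2t})/K\le M/(6K)$. Therefore

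$$\operatorname{vol}(x):=\sum_{uv\subseteq T}x_{uv}\min\big(d(u,v),a(u)+a(v)\big)\le4tM\Big(4c+\frac1{6K}\Big)<\frac{tM}{13\cdot96}.$$

Now take any integer solution, with capacities $\hat x$. Its flow, root edges included, has divergence $q-Z$ on $T$ for some integer $Z$. Subtracting $g$ and applying Lemma 3 gives the valid inequality

$$\operatorname{vol}(\hat x)+\sum_{v\in T}a(v)\,\hat x(v,\text{outside }T)+12\operatorname{vol}(x)\ge\langle a,p\rangle/6 .$$

At $\hat x=x$, the left side is at most $13\operatorname{vol}(x)+\langle a,p\rangle/12<\langle a,p\rangle/6$. ∎

**Lemma 5.** *The kept star edges have total cost (capacity times length) $O(F)$.*

*Proof.* Let $\Phi=\sum x_ed_e$ over the current non-root edges. Initially $\Phi=F$. Suppose $S$ is merged at the hub $h_0$. Index the hubs of positive radius in $S$ by $h$, with radius $t_h$ and attached weight $m_h\ge c$. The kept star edges cost at most $K\sum m_ht_h$.

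Let $I$ be the union of the intervals $[d(h_0,h)-2t_h,\ d(h_0,h)+2t_h]$. Let $\lambda(u)$ be the length of $[0,d(h_0,u)]\setminus I$. For $t\ge0$ outside $I$, no star edge inside $S$ leaves the set $\{u\in S:d(h_0,u)>t\}$. Applying (4) to these sets and integrating gives

$$\sum_{u\in S}x(u,\text{outside }S)\,\lambda(u)\le\sum_{uv\subseteq S}x_{uv}|\lambda(u)-\lambda(v)|.$$

Merging lengthens an edge leaving $S$ at $u$ by at most $d(h_0,u)\le\lambda(u)+|I|$. So $\Phi$ drops by at least

$$\sum_{uv\subseteq S}x_{uv}\big(d(u,v)-|\lambda(u)-\lambda(v)|\big)-4\kappa\sum_ht_h .$$

If a half-edge of $uv$ is attached to $h$, the bracket is at least $\min(d(u,v),t_h)$. Since $\tilde x(\delta S)<\kappa$, at most $\kappa$ of the weight $m_h$ belongs to edges not inside $S$. Each edge has two halves, so the drop is at least

$$\sum_ht_h\big((m_h-\kappa)/2-4\kappa\big)\ge\tfrac14\sum_hm_ht_h .$$

The merging rounds therefore keep star edges of total cost at most $4KF$. Those of the last round cost at most $2K\Phi\le2KF$. ∎

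Let $x^*$ consist of $x$ and all kept star edges, drawn on $V$ between the representatives of their ends. From now on we identify hubs with their representatives. A set is *consistent* if it splits no class. The next lemma shows that the factor in Lemma 4 does not accumulate over the rounds.

**Lemma 6.** *Let $T\subseteq V$.*

*(a) If $T$ splits a class, the non-root edges of $\delta T$ have $x^*$-capacity at least $\kappa/2$.*

*(b) If $T$ contains a final hub, then $x^*(\delta T)\ge\kappa/2$.*

*(c) There is $q^*\equiv\mu\pmod1$ with $|q^*(T)|\le52\,x^*(\delta T)$ for all consistent $T$ containing no final hub.*

*Proof.* A *region* is a set that was a node at some time. Its *children* are the nodes merged to form it. For a region $R$, let the *piece* $P_R$ consist of the points of $R$ that $T$ separates from the representative of $R$. Put

$$\operatorname{in}(P_R)=x^*(P_R,R\setminus P_R),\qquad\operatorname{out}(P_R)=x^*(P_R,\text{outside }R).$$

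Star edges leave $R$ only at its representative, so $\operatorname{out}(P_R)<\kappa$. *Flipping* $P_R$ to the other side of $T$ lowers the cut by at least $\operatorname{in}(P_R)-\operatorname{out}(P_R)$.

If $T$ splits no class of $R$ or its subregions, then $\operatorname{out}(P_R)\le\operatorname{in}(P_R)$. To see this, flip the pieces of the children of $R$. This turns $P_R$ into a union $P'$ of non-hub children. By induction, the flips increase neither $\operatorname{in}(P_R)$ nor $\operatorname{in}(P_R)-\operatorname{out}(P_R)$. Finally, $\operatorname{out}(P')\le\operatorname{in}(P')$ by (4).

For (a), take a minimal region whose class is split, flip its children's pieces, and apply (4). For (b), we may assume $T$ is consistent. Flip the pieces of the final nodes and apply the stopping rule.

For (c), start with the charges of the singletons. Whenever a region is formed, add an integer at its representative so that the region's total equals its charge. Call the result $q^*$. Representatives are inherited from hubs, so each non-hub child and each final non-hub node retains its charge as its total.

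Fix a sign, and use a minimum cut to find $T$ maximizing $\pm q^*(T)-52x^*(\delta T)$ among the sets in (c). We prove by induction on regions that

$$|q^*(P_R)|\le2\operatorname{in}(P_R).$$

Lemma 4 and (4) give $|q^*(P')|\le24\operatorname{in}(P')$. Adding the children's pieces gives $|q^*(P_R)|\le26\operatorname{in}(P_R)$.

If $\operatorname{in}(P_R)>2\kappa$, flipping $P_R$ would lower the cut by more than $\operatorname{in}(P_R)/2$ and so improve $T$. Hence $|q^*(P_R)|\le52\kappa<\frac12$. Now (3) gives

$$|q^*(P_R)|=\|\mu(P_R)\|\le x(\delta P_R)\le2\operatorname{in}(P_R),$$

which completes the induction.

Flipping the pieces of the final nodes and applying Lemma 4 yields $|q^*(T)|\le14x^*(\delta T)$. The maximum is therefore not positive. ∎

### 5.2 Moving the demand to anchors

Let $\rho(v)$ be the least radius with $s(B(v,\rho(v)))\ge\gamma$. If $s(V)<\gamma$, put $\rho\equiv\operatorname{diam}(V)$. The function $\rho$ is 1-Lipschitz.

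Scan $V$ by increasing $\rho$. Make $v$ an *anchor* if it is farther than $8\rho(v)$ from all earlier anchors. Let $A$ be the set of anchors, and from now on put $a(v)=d(v,A)\le8\rho(v)$. Then

$$s(\{u:d(u,v)<a(v)/8\})<\gamma .\tag{5}$$

Call $y'$ *close* if $y'(V)=y(V)$ and $N(y-y')=O(F)$. In that case $\mu':=y'-s$ has the same sum as $\mu$, and $N(\mu-\mu')=O(F)$.

**Lemma 7.** *We can find a close $y'$ and an integer $Z$ with $|\mu'_v-Z_v|\le52s_v$ for all $v\notin A$.*

*Proof.* For each non-root edge $e$ of $x^*$ and each endpoint $u\notin A$, add an edge from $u$ to its nearest anchor with capacity $x^*_e\min(1,d_e/\rho(u))$. By Lemma 5, all non-root edges together cost $O(F)$.

Let $T$ contain a final hub $h$ and no anchor. We claim that non-root edges of capacity at least $\kappa/8$ leave $T$. Suppose the old edges do not suffice.

For $t<\rho(h)$, apply Lemma 6(b) to $T\cap B(h,t)$, whose root edges have capacity below $\gamma\le\kappa/8$. It shows that old edges inside $T$ of capacity at least $\kappa/4$ leave $B(h,t)$. Integrating over $t$,

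$$\sum x^*_e\min(d_e,\rho(h))\ge\kappa\rho(h)/4,$$

where the sum is over edges with an endpoint $u\in T\cap B(h,\rho(h))$. Since $\rho(u)\le2\rho(h)$, the new edges provide capacity $\kappa/8$.

Identify the anchors. By the claim and Lemma 6(a), we can find a Steiner forest of length $O(F)$ that connects each class and joins each final hub to $A$.

Next, in the graph $x^*$, identify each class and identify the final hubs with the root. Lemma 6(c) and Gale's theorem route $q^*$ within capacities $52x^*$. This costs $O(F)$ and uses at most $52s_v$ on the root edge at $v$.

Undo the identifications. The remaining imbalance sums to zero on each component of the forest that has no anchor. Route it along the forest, letting anchors absorb any amount, and reduce the flow on each forest edge modulo 1 into $[-\frac12,\frac12]$. The reduction changes divergences only by integers.

The total non-root flow $g$ costs $O(F)$. Take $y'=y+\operatorname{div}f-\operatorname{div}g$, so that $\mu'=\mu-\operatorname{div}g$. ∎

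We next remove the factor 52.

**Lemma 8.** *If $Z$ is an integer vector and $0\le\sigma\le52s$, then $N_a(Z)\le32\,N_a(Z-\sigma)$.*

*Proof.* Split $Z^+$ into unit sources and $Z^-$ into unit sinks, and induct on their number. Take an optimal matching for $N_a(Z-\sigma)$ whose source–sink edges form a forest.

Suppose such an edge, of length $l$, carries at least $2/3$. Delete its two ends, and redirect the sink's other inflow to the source's other destinations, including the option of paying $a$. The cost drops by at least $l/3$, while matching the deleted pair costs $l$. Induction applies.

Otherwise root each tree. Each source sends less than $2/3$ to its parent. By (5), a source at $v$ sends at most $1/12$ to $\sigma$ at distance below $a(v)/8$. So at least $1/4$ goes to its children or pays at least $a(v)/8$ per unit. Match the source to its nearest child or pay $a(v)$, whichever is cheaper. This costs at most 32 times its share of the cost. ∎

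Call $y'$ *tidy* if $\mu'_v\le\lfloor y'_v\rfloor$ for all $v\notin A$.

**Lemma 9.** *We can find a close and tidy $y'$.*

*Proof.* Start from Lemma 7, and put $u=\mu'-Z$ off $A$ and $u=0$ on $A$. It suffices to find a flow $g$ of cost $O(F)$ with $-s\le u-\operatorname{div}g\le0$ off $A$, since $y'-\operatorname{div}g$ is then tidy. By duality, the least cost is

$$\max\{\langle\varphi^+,u\rangle-\langle\varphi^-,u+s\rangle:\varphi\text{ 1-Lipschitz},\ \varphi|_A=0\}\le N_a(u)+N_a(-u-s).$$

We bound each term with one valid inequality. For an integer solution $(\hat Y,\hat f)$, put $E=\operatorname{cost}(\hat f)+N(\mu'-\mu)$ and $\hat Z=\hat Y-Z$. Then $N_a(u-\hat Z)\le E$. Lemma 8 with $\sigma=u^-$ gives $N_a(-\hat Z)\le32E$.

*Second term.* Let $\varphi$ be optimal for $N_a(-u-s)=N_a(Z-y')$. The inequality $\langle\varphi,Z-\hat Y\rangle\le32E$ is valid. At $(y,f)$ it gives $N_a(-u-s)=O(F)$.

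*First term.* Let $\varphi$ be optimal for $N_a(u)$. Let $c_j\le u_j^+a(j)$ be the cost paid by point $j$ in an optimal matching. Define

$$G(v)=4\sum_{j\notin A}c_j\big(1-9d(v,j)/a(j)\big)^+ .$$

If term $j$ is positive at $v$, then $d(v,j)<a(v)/8$. By (5), $G$ is 1-Lipschitz, vanishes on $A$, and satisfies $\langle G,u+s\rangle\le212\gamma N_a(u)$.

By (1), there is an integer $Z'\ge0$ with $W_a(\hat Z-Z')\le32E$. Put $\psi=\varphi/18$ and $\psi'=\min(\psi,d(\cdot,\operatorname{supp}Z'))$. Then

$$\langle\psi',u\rangle=\langle\psi',u-Z'\rangle\le33E.$$

The function $\psi-\psi'$ is 2-Lipschitz and lies in $[0,a]$. It is positive at $j$ only if $\operatorname{supp}Z'$ has a point within $a(j)/18$ of $j$. Hence

$$\langle\psi-\psi',u\rangle\le2\sum_{j:\psi(j)>\psi'(j)}c_j\le\langle G,Z'\rangle\le\langle G,\hat Z\rangle+32E .$$

So $N_a(u)/18\le65E+\langle G,\hat Y-Z\rangle$ is valid. At $(y,f)$ it gives $N_a(u)/18\le O(F)+212\gamma N_a(u)$, and thus $N_a(u)=O(F)$. ∎

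### 5.3 Constructing the proxies

Put $H=1/\gamma$. For $S\subseteq V$, let $q(S)$ now denote the fractional part of $y'(S)$, and define

$$D(S)=(q(S)-s(S))^+,\qquad\beta(S)=(1-q(S))\,D(S).$$

Here $D(S)$ is the shortfall of $S$ if $y'(S)$ is rounded down, and $\beta(S)$ is its expected shortfall under unbiased rounding.

Link two anchors if they are within $2t$ of each other. A *$t$-island* is the set of points within distance $t$ of a connected component. For each $t$, the islands are disjoint.

**Lemma 10.** *There are nested partitions of $V$ into "cells", beginning with singletons and ending with a top cell $V$. Each cell $S$ at a level $i$ below the top has scale $t_S=t_i\in[2^i,2^{i+1})$, and the following hold for these cells.*

*(i) The parent of $S$ has diameter $O(t_S)$.*

*(ii) If $S$ contains several anchors, each is within $2t_S$ of another.*

*(iii) For any tidy vector, $D(S)>0$ implies that $S$ is a $t_S$-island with fewer than $H$ anchors.*

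*Moreover, the vector of Lemma 9 satisfies*

$$\sum_St_S\,\beta(S)=O(F).\tag{6}$$

*Proof.* We first show that

$$\int_0^\infty\sum_{t\text{-islands }S}\beta(S)\,dt=O(F).\tag{7}$$

For every integer $\hat Y$,

$$(\mu'(S)-\hat Y(S))^+\ge D(S)\big(\lfloor y'(S)\rfloor+1-\hat Y(S)\big)=\beta(S)+D(S)\big(y'(S)-\hat Y(S)\big).\tag{8}$$

A point $u$ lies in no island for $t<a(u)$, and it shares an island with $v$ once $t\ge a(u)+d(u,v)$. So $\int\sum_S\lambda_{S,t}\mathbf 1_S\,dt$ is 1-Lipschitz for any coefficients $\lambda_{S,t}\in[0,1]$.

Summing and integrating (8) therefore gives the valid inequality

$$\operatorname{cost}(\hat f)+N(\mu'-\mu)\ge\int\sum_S\beta(S)\,dt+\langle\psi,y'-\hat Y\rangle,$$

where $\psi=\int\sum_SD(S)\mathbf 1_S\,dt$ is 1-Lipschitz. The integrals are finite because $D(V)=0$. At $(y,f)$ this proves (7).

Choose $t_i\in[2^i,2^{i+1})$ to minimize the integrand of (7). Let $i$ run from a level where $2t_i$ is below every distance to one where $t_i\ge\operatorname{diam}(V)$.

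We partition the anchors into *teams*, initially singletons. A team is *small* if it has fewer than $H$ anchors, and *large* otherwise. At level $i$:

* Merge small teams within distance $2t_i$ of each other for as long as possible.
* Then, simultaneously, add each small team within $2t_i$ of a large team to one such team.

A team's cell consists of the points within $t_i$ of $A$ whose nearest anchor is in the team, with ties broken in a fixed way. Other points form singleton cells. Place $V$ above the last level.

Diameters grow by $O(Ht_i)$ at level $i$, which gives (i). Property (ii) is immediate. By (ii), every anchor $v$ of a large team has $\rho(v)<t_i/4$. Its cell contains the disjoint balls $B(v,\rho(v))$, so it has slack at least 1 and $D=0$. Non-anchor singletons have $D=0$ by tidiness. The remaining cells belong to small teams and are islands. This proves (iii), and (6) follows from (7). ∎

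Put $\chi=2H^2+1$ and $\theta=1/\chi$. Write $z=y'-\lfloor y'\rfloor$, and call $v$ *fractional* if $z_v>0$.

**Lemma 11.** *We can keep $y'$ close and tidy, preserve (6), and ensure the following. Whenever $z_v-s_v\ge\theta$, some cell $S\ni v$ is a $t_S$-island whose parent $P$ has $v$ as its only fractional point and satisfies $z_v-s(P)<\theta$.*

*Proof.* Process the cells from the bottom up. A processed cell is *pending* if it has exactly one fractional point and $D(S)\ge\theta$. That point is then an anchor, and $S$ is an island.

To process a cell, list the fractional points of its pending children first and its other fractional points afterwards. While the list has at least two points and the first comes from a pending child, move mass from the last point to the first until one becomes integral. Remove integral points from the list.

Non-anchors only lose fractional mass, so tidiness persists. The point of a pending child $S$ receives at most $1-q(S)\le\beta(S)/\theta$, where these values have not yet changed. Charge each unit it receives $O(t_S)$. By (6), the total charge is $O(F)$, so $y'$ stays close.

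The same charge covers the change in (6). Indeed, $\beta(S)$ is 1-Lipschitz in $y'(S)$, and a move affects at most two cells at each lower level.

Suppose $z_v-s_v\ge\theta$ at the end. Then $\{v\}$ was pending, because otherwise $v$ never receives mass. The top cell is not pending. Let $P$ be the first non-pending cell above $v$, and $S$ its child containing $v$. Since $v$ stayed fractional, processing $P$ left no other fractional point. At that time $z_v-s(P)<\theta$, and afterwards $z_v$ only decreases. ∎

**Theorem 12.** *In polynomial time we can find either proxies for $(y,f)$ or a violated valid inequality.*

*Proof.* The first proxy is the vector $y^0=y'$ of Lemma 11, with weight 1. For a rounding $Y^0$, call $v$ *open* if $Y^0_v>\lfloor y^0_v\rfloor$.

To bound $N(\mu'-Y^0)$, we must route the demands $(z_v-s_v)^+$, which lie at anchors. They may use the supplies $(s_v-z_v)^+$ and one unit of capacity at each open point. If there is no demand we are done, so assume $z(V)\ge1$.

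**Reserving supply.** In each cell, from the bottom up, pair as much remaining demand as possible with remaining supply. Let $r_v(S)$ be the demand of $v$ still unpaired after cell $S$. If $z(S)<1$, then $\sum_{v\in S}r_v(S)=D(S)$.

Index the demand of $v$ by $\alpha\in(0,z_v-s_v]$, so that portion $\alpha$ is unpaired after $S$ exactly when $\alpha\le r_v(S)$. Let $C_v(\alpha)$ be the highest cell $C\ni v$ with $z(C)<1$ and $\alpha\le r_v(C)$. It has $D(C)>0$. Define

$$c_v(\alpha)=\sum_St_S(1-z(S)),$$

summed over the cells from $\{v\}$ up to $C_v(\alpha)$. This is non-increasing in $\alpha$, and (6) gives

$$\sum_v\int c_v(\alpha)\,d\alpha=O(F).\tag{9}$$

**Intervals.** Lay the masses $z_v$ along a line so that each cell occupies a half-open interval. Let $P$ be the parent of $C=C_v(\alpha)$.

* If $z(P)\ge1$, let $J_v(\alpha)$ be a unit interval that contains the interval of $C$ and lies in that of $P$.
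* Otherwise let $J_v(\alpha)$ be the interval of $C$. In this case all portions from $\alpha$ upward are paired inside $P$.

At most $1-z(S)$ of this mass lies outside each cell $S$ in the sum defining $c_v(\alpha)$. Moving it to $v$ therefore costs $O(c_v(\alpha))$.

For fixed $\alpha$, at most $\chi$ of the intervals $J_v(\alpha)$ contain any given position $\xi$. At most one of them has $v$ as the only anchor of $P$. For each of the others, Lemma 10(ii) and $t_P\le4t_C$ give $\rho(v)<t_C$, so $z(C)>s(C)\ge\gamma$. (Here $P$ is not the top cell, since the last level's only island is $V$.)

These cells $C$ lie within $[\xi-1,\xi+1]$. At most $2H$ of them are maximal, and each has fewer than $H$ anchors. This proves the bound. The intervals can thus be split into $\chi$ colors, each consisting of disjoint intervals.

**The other proxies.** Let $\alpha_j=2^{-j}\theta$, and divide $(0,\theta]$ into layers $(\alpha_{j+1},\alpha_j]$. Once $\alpha_{j+1}$ is below every positive $r_v(S)$, extend that layer down to $0$ and stop.

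For each layer $j$, color the intervals $J_v=J_v(\alpha_{j+1})$ of the anchors with demand in that layer. For each color, form a proxy of weight $\alpha_j$ from $y^0$ by moving the mass of each $J_v$ of that color to $v$.

Monotonicity gives $\sum_j\alpha_jc_v(\alpha_{j+1})\le4\int c_v$. Since the weights sum to $O(1)$, (9) proves conditions 1 and 2 of Definition 2.

**Routing portions $\alpha\le\theta$.** Let $Y^i$ round one of these proxies. The vector $Y^i-\lfloor y^0\rfloor$ is nonnegative. Match its units to the open points at cost $N(Y^i-Y^0)$.

An anchor $v$ of this color has a unit with probability $|J_v|$. If it has one, send its demand in this layer to the matched open point. Otherwise send it to its paired supply, which contributes $O(\alpha_jc_v(\alpha_{j+1}))$ in expectation.

Each open point receives at most the width of the layer from each proxy, and so at most $\chi\theta=1$ in total.

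**Routing portions $\alpha>\theta$.** Keep such a portion at $v$ if $v$ is open, and otherwise send it to its paired supply. By Lemma 11, it is paired inside a cell $P$ whose only fractional point is $v$. Hence $z(C_v(\alpha))=z_v$, and the expected cost is $O(c_v(\alpha))$.

An open point $v$ may now be overloaded. The excess is at most the portions it kept, and also at most the demand it received from other anchors. Send that much of the kept portions to their paired supply, at cost $O(t_S)$ per unit, where $S$ is the island of Lemma 11. Other anchors with demand are fractional, so they lie outside $S$, at distance above $2t_S$ from $v$. This repair therefore increases the cost by only a constant factor.

Altogether, $\mathbb EN(\mu'-Y^0)$ is $O(F)$ plus a constant times the weighted sum of the terms $\mathbb EN(Y^i-Y^0)$. The triangle inequality gives condition 3. ∎

### 5.4 Rounding the proxies together

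**Lemma 13.** *Let $y$ and the vectors $y^i$ have the same integer sum. Let $\omega_i>0$ be weights, at most $b$ of which lie in any interval $(t,2t]$. In polynomial time we can sample roundings $Y,Y^i$ with*

$$\sum_i\omega_i\,\mathbb EN(Y-Y^i)=O(b^{\log_26})\sum_i\omega_iN(y-y^i).$$

*Proof.* We first show how to *merge* two vectors $y',y''$. Take an optimal flow $g$ with $\operatorname{div}g=y'-y''$. Add a source sending $y'_v$ to each $v$, and a sink receiving $y''_v$ from each $v$.

To *push* along an undirected cycle of arcs with fractional values, move flow around it until some value becomes integral. Choose the direction at random so that the expected change is zero. Every value stays between its original floor and ceiling and keeps its expectation.

First push along cycles avoiding the sink until none remains. Let $\tilde y$ be the resulting source values and $\tilde g\ge0$ the resulting flow. Then

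$$\mathbb EN(\tilde y-y')\le\sum_ed_e\,\mathbb E|\tilde g_e-g_e|\le2N(y'-y'').$$

Next push along cycles avoiding the source, which leaves $\tilde y$ unchanged. Each component of fractional arcs within $V$ is now a tree with at most one fractional source arc and one fractional sink arc. No vertex has exactly one fractional arc. So the fractional arcs form internally disjoint source–sink paths.

Any rounding of $\tilde y$ extends along these paths to an unbiased integral flow. It thus yields roundings $Y'$ of $y'$ and $Y''$ of $y''$ with $\mathbb EN(Y'-Y'')\le N(y'-y'')$. Here $Y'$ is the given rounding of $\tilde y$. We call $\tilde y$ the result of the merge.

Scale the largest weight to 1. Let block $j$ contain the at most $3b$ vectors with weights in $(8^{-j},8^{1-j}]$. Merge each block along a balanced binary tree. Then, starting from $y$, merge in the results of blocks $1,2,\dots$ in turn, always using the running vector as $y'$.

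Round the last vector by dependent rounding and undo the merges in reverse order. By backward induction, each merge produces unbiased roundings of its inputs, conditionally on all earlier merges.

Label each original vector $y^i$ by $\Delta=N(y-y^i)$, and label $y$ by $0$. Label the result of a merge by $3(\Delta'+\Delta'')$. By induction, a label bounds the expected distance from $y$. The two roundings at a merge are therefore at expected distance at most $\Delta'+\Delta''$.

Labels grow geometrically along the tree. So for $i$ in block $j$, $\mathbb EN(Y-Y^i)$ is at most the label of the running vector after block $j$, which is

$$O(b^{\log_23})\sum_{j'\le j}3^{j-j'}\sum_{i'\in\text{block }j'}N(y-y^{i'}).$$

Multiply by $3b\cdot8^{1-j}$ and sum over $j$. ∎

### 5.5 Guarantees for FRP

**Theorem 14.** *For any $k$, any $m$ and any quotas, FRP runs in polynomial time and always returns a fair clustering with exactly $k$ centers. Its expected cost is $O(m^{\log_26})\cdot\mathrm{OPT}$.*

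*Proof.* We give an $O(b^{\log_26})$-approximation for (2) and apply Lemma 2. Let $\Psi^*$ be its optimum. The case $\Psi^*=0$ amounts to coordinatewise bounds on $Y$ and is solved directly.

Otherwise consider the polytope

$$0\le y\le\nu,\qquad y(V)=k,\qquad\operatorname{div}f^j\ge\mu_j-\varepsilon_jy,\qquad f^j\ge0,$$

with a sufficiently large bound on the flows. Let $\mathcal Q$ be the convex hull of its points with integer $y$. Both polytopes have the same affine hull.

Try budgets $B$ by doubling, starting from a positive lower bound on $\Psi^*$ of polynomial bit length. For each budget, run the ellipsoid method in the affine hull for polynomially many steps. Use the constraints above, the constraint $\sum_jw_j\operatorname{cost}(f^j)\le B$, and the cuts of Theorem 12.

When $B\ge2\Psi^*$, the part of $\mathcal Q$ within budget contains a ball of radius $2^{-\mathrm{poly}}$ in the affine hull, obtained by shrinking $\mathcal Q$ towards an optimum. No cut removes a point of this ball. So for some $B\le4\Psi^*$ we reach a feasible point at which every term has proxies.

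Multiply the weights of the proxies of term $j$ by $w_j$. Each interval $(t,2t]$ now contains $O(b)$ weights. Lemma 13 and Definition 2 give a rounding $Y$ with $\mathbb E\Psi(Y)=O(b^{\log_26})B$. Every rounding of $y$ is a center vector. ∎

Taking $m=1$, $L_1=0$ and $\nu_v\in\{0,1\}$ gives a constant-factor approximation for uniform capacitated $k$-median that violates neither the capacities nor $k$.

**Corollary 15.** *If $L_\ell=n_\ell/k$ for all $\ell$, there is an $O(1)$-approximation for any number of groups.*

*Proof.* We use the averaging idea of Böhm et al. (2020). With $p_\ell=X_\ell/L_\ell$, the cost of $Y$ is $\sum_\ell L_\ell N(Y-p_\ell)$. For each $j$, let $Y_j$ be a $C$-approximate minimizer of the single term $N(Y-p_j)$, where $C$ is the absolute constant obtained above for $b=1$. Return the best $Y_j$.

Let $Y^*$ be optimal and put $L=\sum_\ell L_\ell$. By the triangle inequality, the expected cost of $Y_j$ is at most $\mathrm{OPT}+(C+1)L\,N(Y^*-p_j)$. Averaging with weights $L_j/L$ gives $(C+2)\,\mathrm{OPT}$. ∎

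## 6 Discussion

We have shown that τ-ratio fair $k$-median admits a ratio independent of $k$, with all quotas met exactly. The constants are very large and the algorithm uses the ellipsoid method, so it is not a practical replacement for round-robin. Two questions are left open here. The first is whether the dependence on $m$ can be removed for general τ; it enters only through Lemma 13. The second is whether a similar guarantee holds for $k$-means, since our proofs rely on the duality between transportation and Lipschitz functions.
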